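# A Majorization–Minimization Algorithm for Total Scaled-Gradient Variation with an Explicit Linear Rate on Noisy Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su, Wu, Chang and Liu proved that an alternating minimization method for total scaled-gradient variation (TSGV) denoising converges to a critical point of a penalized energy. Their theorem gives no rate, and it does not make the limit feasible or locally minimal. We propose a majorization–minimization method that keeps the bilinear constraints exact and, in an initial phase, moves the data along a short random walk ending at the observed image. For every input, the iterates have finite length and converge to a critical point of the constrained model. For any clean $N\times N$ image with Gaussian noise of variance $\sigma^2$, with probability at least $1-\delta$, the limit is a strict local minimizer and the convergence is linear with factor $1-c\sigma^2\delta^3N^{-4}$. The initial phase has polynomial length for the sphere constraint and quasi-polynomial length for the cone constraint. No convexity, error bound or nondegeneracy is assumed.

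**Keywords.** total scaled-gradient variation, bilinear decomposition, majorization–minimization, smoothed analysis, linear convergence

**AMS subject classifications.** 65K10, 68Q25, 68U10, 90C26

## 1. Introduction

High-order geometric regularizers can remove noise while retaining edges and corners, at the price of a nonconvex energy. We study the TSGV model (see [14] and the references there)

$$
\min_u\int_\Omega\|\nabla(\psi_j(|\nabla u|)\nabla u)\|_{\rm F}+\frac\lambda2\int_\Omega(u-f)^2,
\qquad \psi_j(s)=(\beta^j+s^j)^{-1/j},
$$

where $f$ is the observed image, $\lambda,\beta>0$, and $j\ge1$ is an integer.

Bilinear decomposition has led to convergent algorithms for several such models. Liu et al. [12] used it for Euler's elastica. Su, Wu, Chang and Liu [14] adapted it to TSGV, where it produces a cone constraint for $j=1$ and a sphere constraint for $j=2$. They penalize the bilinear equations and prove that their method, MMAMM, generates a sequence of finite length converging to a critical point of the penalized energy. Su [13] obtains the same conclusion for an accelerated method on a Gauss-map model. Whole-sequence convergence with varying smoothing or penalty parameters is established in [15, 16].

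These results rest on the Kurdyka–Łojasiewicz (KL) inequality, whose exponent and constants depend on the image in an unknown way. General optimization theory does not remove this dependence. Semialgebraic problems are nondegenerate under almost every linear perturbation [6], and suitable proximal methods then avoid saddles [4], but these statements are qualitative. Volume estimates of quantitative Sard type [17] carry constants exponential in the dimension. Perturbed gradient descent [11] finds approximate second-order points in time polynomial in the inverse tolerance, and needs additional growth assumptions for a logarithmic dependence. In the worst case, computing stationary points of smooth functions on a box to high precision is complete for $\mathrm{PPAD}\cap\mathrm{PLS}$ [8].

To obtain explicit bounds we use the noise already present in $f$, in the spirit of smoothed analysis [18]. We let the data perform a random walk with small steps. Where the Hessian has a small or negative eigenvalue, one step of the walk makes the descent method lose much more energy than the step supplies on average. Such points are therefore rare along the walk. Since $f$ is noisy, a short walk that ends at $f$ is statistically close to one that starts at $f$. This transfers the conclusion to the observed image itself.

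The paper makes three contributions.

- We give a majorization–minimization (MM) method whose updates cost one FFT solve and pixelwise operations, as in [14]. For every image it converges with finite length to a critical point of the constrained model, with no penalty error.
- For noisy images we prove, with high probability, convergence to a strict local minimizer at an explicit linear rate. For $j\ge2$, the iterates come within distance $\mathrm{tol}$ of it after $\mathrm{poly}(N,1/\sigma,1/\delta)\,(1+\log(1/\mathrm{tol}))$ steps. We know of no earlier bound of this kind for TSGV or for general smooth nonconvex regularizers.
- For $j=1$, where the Hessian is discontinuous, we prove the same rate after a quasi-polynomial initial phase.

Several ingredients have precedents. Confining iterates by their energy decrease is the "improve or localize" argument of [11], and stopping at a random index follows [9]. Random linear terms are used to control global minimizers in [1, 3], and random-walk perturbations appear in online prediction [5]. A union bound organized by rank gives a quasi-polynomial estimate for local Max-Cut in [7].

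Section 2 presents the constrained model, and Section 3 studies the apex of the cone. Section 4 describes the algorithm, Section 5 proves the convergence theorem, and Section 6 concludes.

## 2. The constrained bilinear model

Consider a periodic $N\times N$ grid with $N\ge2$, and put $M=N^2$. Let $D_iu\in\mathbb R^2$ contain the two forward differences at pixel $i$, and let $Du=(D_iu)_i$. Then $\|D_i\|\le2$ and $\|D\|^2\le8$.

Write $n_i=(\bar n_i,n_{i,3})\in\mathbb R^2\times\mathbb R$. For fixed $\epsilon>0$, the discrete model of [14, Section 4.1] is

$$
\begin{aligned}
&\min_{u,n,q}\ \phi(\bar n)+\frac\lambda2\|u-f\|^2,
\qquad \phi(\bar n)=\sum_i\sqrt{\|D_i\bar n\|_{\rm F}^2+\epsilon},\\
&\ \text{s.t.}\quad (D_iu,\beta)=q_in_i,\quad |\bar n_i|^j+n_{i,3}^j=1,\quad n_{i,3}\ge0,\quad q_i\ge\beta .
\end{aligned}\tag{2.1}
$$

Put $Q(p)=(\beta^j+|p|^j)^{1/j}$ and $\Phi(p)=p/Q(p)$. The constraints are equivalent to

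$$
q_i=Q(D_iu),\qquad n_i=(D_iu,\beta)/q_i. \tag{2.2}
$$

Thus $(n,q)$ is a Lipschitz function of $u$, with a constant independent of $N$. Applying $\Phi$ pixelwise, define for any data vector $g$

$$
J(p)=\phi(\Phi(p)),\qquad E_g(u)=J(Du)+\frac\lambda2\|u-g\|^2 .
$$

Problem (2.1) is the minimization of $E_f$. We call a feasible triple *critical* if $\nabla E_f(u)=0$.

Throughout, $C,C_0,C_1$ depend only on $\lambda,\beta,\epsilon,j$ and the parameter $\alpha$ of Section 4. In particular, they do not depend on $N$ or on the image.

**Lemma 2.1.**

1. We have $0\le J\le\sqrt{8+\epsilon}\,M$, and $\nabla J$ is Lipschitz with constant $\alpha_0=\beta^{-2}(8/\sqrt\epsilon+16+4j)$.
2. If $j\ge2$, then $\nabla^2J$ is $C_0$-Lipschitz.
3. Let $j=1$ and $0<t\le1$. Freeze the variables $p_i$, $i\in I$, at arbitrary values, where $I$ may be empty. As a function of the other variables, the full vector $\nabla J$ is $C^2$ wherever $|p_i|\ge t$ for all $i\notin I$, and its second derivative there has norm at most $C_0/t$.

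*Proof.* The bound on $J$ follows from $|\Phi|\le1$. For $p\ne0$ we have $|\nabla Q|\le1$ and $|p|\,\|\nabla^2Q\|\le j$. The eigenvalues of the symmetric matrix $\Phi'$ are $1/Q$ and $(1-|\Phi|^j)/Q$, and

$$
\Phi''[h,h]=-\frac{2\langle\nabla Q,h\rangle h}{Q^2}-\frac{\langle\nabla^2Q\,h,h\rangle p}{Q^2}+\frac{2\langle\nabla Q,h\rangle^2p}{Q^3}.
$$

Since $\Phi'$ is continuous at $0$, it is bounded by $1/\beta$ and Lipschitz with constant $(4+j)/\beta^2$. The field $\zeta=\nabla\phi(\bar n)$ satisfies $|\zeta_i|\le2+\sqrt2<4$ and is $8/\sqrt\epsilon$-Lipschitz in $\bar n$. Part 1 now follows from $\nabla_{p_i}J=\Phi'(p_i)^\top\zeta_i$.

For $j\ge2$, the map $\Phi$ is $C^3$ with bounded derivatives. For $j=1$, we have $\|\Phi'''(p)\|\le C/\min(1,|p|)$. Each summand of $J$ involves three pixels, and each pixel occurs in three summands. Differentiating the gradient of a summand twice in the unfrozen variables involves only $\Phi$ and $\Phi'$ at frozen pixels, and at most one factor $\Phi'''$ at the others. Summing these local bounds proves parts 2 and 3. ∎

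## 3. Analysis of the cone constraint near its apex

In this section $j=1$. The energy can fail to be $C^2$ only where some $D_iu$ vanishes, that is, where $n_i$ is the apex of the cone. We show that random data make approximate critical points less concentrated near the apex at each finer scale.

Define the Lipschitz map

$$
G(u)=u+\lambda^{-1}D^\top\nabla J(Du),\qquad\text{so that}\qquad \nabla E_g(u)=\lambda(G(u)-g).
$$

Let $m(u,t)$ be the rank of the family of all rows of those $D_i$ for which $|D_iu|\le t$. Then $m(u,t)\le M$, and $m(u,t)=0$ exactly when $\min_i|D_iu|>t$.

**Lemma 3.1.** There is $C_1\ge2$ with the following property. Let $P\ge C_1M^2$, $0<b\le P^{-7}$ and $w\in\mathbb R^M$. Let $g$ be Gaussian with any mean and covariance $\tilde b^2I$, where $\tilde b\ge b$. With probability at least $1-P^{-3}$, every $u$ such that

$$
\|u-w\|\le Pb,\qquad \|G(u)-g\|\le P^{-5}b \tag{3.1}
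$$

satisfies $m(u,P^{-5}b)\le\frac12m(u,P^8b)$.

*Proof.* Put $t=P^{-5}b$ and $I=\{i:|D_iw|\le P^7b\}$. Let $V=\bigcap_{i\in I}\ker D_i$, and let $m$ be its codimension. Under (3.1),

$$
\{i:|D_iu|\le t\}\subset I\subset\{i:|D_iu|\le P^8b\}.
$$

If $m=0$, there is nothing to prove. Otherwise put $k=\lfloor m/2\rfloor+1$. If $u$ violates the conclusion, there are $k$ independent rows of the matrices $D_i$, $i\in I$, whose values at $u$ have modulus at most $t$. There are at most $(2M)^k\le P^k$ choices of these rows. Fix one choice, and let $V'\supset V$ be its kernel.

The chosen rows are edges of the grid. On each connected component of the graph they form, replace $u$ by its value at one vertex. This gives $u'\in V'$ with $\|u-u'\|\le M^{3/2}t$.

The projection of $u'$ onto the $(m-k)$-dimensional space $V'\cap V^\perp$ lies in the ball of radius $2Pb$ about the projection of $w$. This ball has a $t$-net with at most $(1+4P^6)^{m-k}\le P^{7(m-k)}$ points. Hence, for some net point $y$, the vector $u$ is within $M^2t$ of the convex set

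$$
\Sigma_y=(y+V)\cap\{v:\|v-w\|\le2Pb\}.
$$

On $\Sigma_y$, the differences $D_iv$ are constant for $i\in I$, while $|D_iv|\ge P^7b/2$ for $i\notin I$. By Lemma 2.1(3), $G$ differs on $\Sigma_y$ from an affine map by at most $C(Pb)^2/(P^7b)=Ct$.

Consequently, for $C_1$ large enough, $g$ lies within distance $t+CM^2t+Ct\le Pt$ of an affine subspace of codimension at least $m$. This subspace is determined by $y$. Considering $m$ orthonormal directions normal to it, we see that this event has probability at most $(Pt/b)^m=P^{-4m}$. Since $2k\ge m+1$, the union bound gives

$$
P^kP^{7(m-k)}P^{-4m}=P^{3m-6k}\le P^{-3}.\qquad∎
$$

## 4. Random-walk majorization–minimization method

We first describe the update for fixed data, and then the full method, which we call RWMM.

### 4.1. MM method for the $u$-subproblem

Fix $\alpha\ge\alpha_0$ and set

$$
A=\lambda I+\alpha D^\top D,\qquad \Lambda=\lambda+8\alpha,\qquad \|v\|_A^2=\langle Av,v\rangle .
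$$

Then $\lambda I\preceq A\preceq\Lambda I$. Given a feasible triple $(u,n,q)$, let $p_i=q_i\bar n_i=D_iu$. By Lemma 2.1, the function

$$
v\mapsto J(p)+\langle\nabla J(p),Dv-p\rangle+\frac\alpha2\|Dv-p\|^2+\frac\lambda2\|v-g\|^2
$$

majorizes $E_g$ and agrees with it at $u$. Its minimizer is

$$
u^+=A^{-1}\big(\lambda g+D^\top(\alpha p-\nabla J(p))\big)=u-A^{-1}\nabla E_g(u). \tag{4.1}
$$

An *MM step with data $g$* consists of (4.1), computed by FFT, followed by (2.2). The surrogate is quadratic with Hessian $A$, so

$$
E_g(u)-E_g(u^+)\ge\tfrac12\|u^+-u\|_A^2. \tag{4.2}
$$

### 4.2. Implementation of RWMM

Given a noise level $\sigma\in(0,1]$ and a failure probability $\delta\in(0,1)$, set

$$
\eta=\frac{\delta^2\sigma^2}{4M},\qquad
\Delta=(\sqrt{8+\epsilon}+\lambda)M,\qquad
T=\Big\lceil\frac{1152\,\Lambda\Delta}{\lambda^2\eta\delta}\Big\rceil,\qquad \tau=\frac1T .
$$

For $j\ge2$, let $\theta=1$. For $j=1$, let

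$$
P=C_1M^2T,\qquad \ell=\lfloor\log_2M\rfloor+1,\qquad\theta=P^{-13\ell-5}.
$$

In both cases put

$$
\rho=\frac1\theta\max\Big\{\frac{2C_0}{\alpha^{3/2}},\frac2{\sqrt\alpha},\frac{4\sqrt\Lambda}\lambda\Big\},\qquad
r=\frac\tau{2\rho},\qquad
\nu=\frac{8\sqrt\Lambda\,\tau r}\lambda,\qquad
K=\Big\lceil\frac\eta{\nu^2}\Big\rceil .
$$

Since $\tau\le\eta<1$, these choices give

$$
2r\le\frac{\sqrt\alpha\,\theta}2,\qquad r\le\frac{\lambda\theta}{8\sqrt\Lambda},\qquad \nu\le\tau^2\theta,\qquad \eta\le K\nu^2\le2\eta. \tag{4.3}
$$

**Algorithm 1 (RWMM).**

1. Independently of $f$ and of each other, draw $S$ uniformly from $\{1,\dots,K\}$ and $\xi_1,\xi_2,\ldots$ from $\mathcal N(0,I_M)$.
2. Set $g_0=f-\nu\sum_{s=1}^S\xi_s$ and $w_0=g_0$.
3. For $s=1,\dots,S-1$, perform stage $s$:
   - Set $g_s=g_{s-1}+\nu\xi_s$.
   - Starting at $w_{s-1}$, take $T$ MM steps with data $g_s$, and call the result $v_s$.
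   - If $j\ge2$, set $w_s=v_s$. If $j=1$, let $w_s$ be the first minimizer of $E_{g_s}$ in the list $v_s,w_0,\dots,w_{s-1}$.
4. Starting at $w_{S-1}$, take MM steps with data $g_S=f$ indefinitely.

We write $z^k=(u^k,n^k,q^k)$ for the iterate after $k$ MM steps. Each step costs $O(M\log M)$ operations. The comparisons for $j=1$ cost $O(K^2M)$ in total.

## 5. Convergence analysis of RWMM

Call $w$ *regular* if $j\ge2$, or if $j=1$ and $\min_i|D_iw|>\theta$. Define

$$
H(u)=A^{-1/2}\nabla^2E_g(u)A^{-1/2},\qquad \kappa(u)=\lambda_{\min}(H(u)),\qquad d=\tau r^2/2 .
$$

The matrix $H(u)$ does not depend on $g$, and $H(u)\preceq I$. We have $\|Dv\|\le\alpha^{-1/2}\|v\|_A$. Lemma 2.1 and (4.3) therefore show that, for regular $w$, the map $H$ is defined and $\rho$-Lipschitz with respect to $\|\cdot\|_A$ on the ball $\|u-w\|_A\le2r$.

The first lemma describes a stage that loses little energy.

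**Lemma 5.1.** Let $w$ be regular, and let $u^0=w,u^1,\ldots$ be generated by MM steps with fixed data $g$. Suppose that $E_g(u^0)-E_g(u^T)<d$.

1. If $\kappa(w)\le2\tau$ and $e$ is a corresponding unit eigenvector, then $|\langle e,A^{-1/2}\nabla E_g(w)\rangle|<4\tau r$.
2. If $\kappa(w)>2\tau$, then $u^k$ converges to a critical point $u^*$ of $E_g$ with $H(u^*)\succeq\tau I$, and
$$
\sum_{l\ge k}\|u^{l+1}-u^l\|_A\le r(1-\tau)^{k-T}\qquad(k\ge T).
$$

*Proof.* Put $x=A^{1/2}u$ and $F(x)=E_g(u)$. Then (4.1) reads $x^{k+1}=x^k-\nabla F(x^k)$, and (4.2) gives

$$
\sum_{k<T}\|x^{k+1}-x^k\|^2<\tau r^2.
$$

Hence $\|x^k-x^0\|<r$ for all $k\le T$, and $\|x^{k_1+1}-x^{k_1}\|<\tau r$ for some $k_1<T$.

For part 1, suppose the conclusion fails. After changing the sign of $e$ if necessary, $\langle e,\nabla F(x^0)\rangle\ge4\tau r$. Let $y_k=\langle e,x^0-x^k\rangle$. If $k<T$ and $y_k\ge0$, Taylor's formula gives

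$$
y_{k+1}-y_k=\langle e,\nabla F(x^k)\rangle\ge4\tau r-\kappa(w)y_k-\tfrac12\rho r^2\ge(4-2-\tfrac14)\tau r>\tau r .
$$

By induction from $y_0=0$ we obtain $y_T>r$, a contradiction.

For part 2, we have $\tau I\preceq\nabla^2F\preceq I$ on the ball of radius $2r$ about $x^0$, because $2r\rho=\tau$. The map $x\mapsto x-\nabla F(x)$ is thus $(1-\tau)$-Lipschitz on this ball. By induction, for $l\ge k_1$, the iterates remain in the ball and

$$
\|x^{l+1}-x^l\|\le\tau r(1-\tau)^{l-k_1},
$$

since these bounds sum to $r$. All assertions follow. ∎

We next study an auxiliary process, the *forward run*. It starts from a deterministic vector $g_0$, sets $w_0=g_0$, and performs the stages of step 3 for $s=1,\dots,2K$. The index $S$ is independent of it. Let $\mathcal F_s$ be generated by $\xi_1,\dots,\xi_s$, and put

$$
\mathcal D_s=E_{g_s}(w_{s-1})-E_{g_s}(v_s)\ge0,\qquad
\mathcal E_s=\mathbb E\,E_{g_s}(w_s)-\frac\lambda2M\nu^2s .
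$$

Lemmas 5.2–5.5 concern this process and hold for every $g_0$.

**Lemma 5.2.** We have $\mathcal E_{s-1}-\mathcal E_s\ge\mathbb E\mathcal D_s$ and $\mathcal E_0-\mathcal E_{2K}\le\Delta$.

*Proof.* For $t\ge s$, the increment $g_t-g_s$ is centered and independent of $\mathcal F_s$. Expanding the fidelity term gives

$$
\mathbb E\,E_{g_t}(w_s)-\frac\lambda2M\nu^2t=\mathcal E_s. \tag{5.1}
$$

Together with $E_{g_s}(w_s)\le E_{g_s}(w_{s-1})-\mathcal D_s$, this proves the first claim and, inductively, the finiteness of these expectations. Finally, $\mathcal E_0=J(Dg_0)\le\sqrt{8+\epsilon}\,M$ and $\mathcal E_{2K}\ge-\lambda MK\nu^2\ge-\lambda M$. ∎

This energy bound limits the time spent at points of small or negative curvature.

**Lemma 5.3.** We have

$$
\mathbb P(\mathcal D_S\ge d)\le\frac\delta9,\qquad
\mathbb P\big(w_{S-1}\text{ is regular and }\kappa(w_{S-1})\le2\tau\big)\le\frac{2\delta}9 .
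$$

*Proof.* The parameters satisfy $d/\nu^2=\lambda^2T/(128\Lambda)$. By Markov's inequality, Lemma 5.2 and (4.3),

$$
\mathbb P(\mathcal D_S\ge d)\le\frac\Delta{Kd}\le\frac{128\Lambda\Delta}{\lambda^2\eta T}\le\frac\delta9 .
$$

Now condition on $\mathcal F_{s-1}$, and suppose that $w_{s-1}$ is regular with $\kappa(w_{s-1})\le2\tau$. Fix a corresponding unit eigenvector $e$, which does not depend on $\xi_s$. The variable $\langle e,A^{-1/2}\nabla E_{g_s}(w_{s-1})\rangle$ is Gaussian with standard deviation

$$
\lambda\nu\|A^{-1/2}e\|\ge\lambda\nu/\sqrt\Lambda=8\tau r .
$$

Its modulus is below $4\tau r$ with probability at most $1/\sqrt{2\pi}<1/2$. By Lemma 5.1(1), $\mathcal D_s\ge d$ with conditional probability at least $1/2$. Averaging over $s$ shows that the second probability in the statement is at most twice the first. ∎

For the cone it remains to prove that $w_{S-1}$ is usually regular. The comparison with earlier iterates controls their displacement at every time scale.

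**Lemma 5.4.** Let $j=1$ and $1\le h\le K$. Then

$$
\frac1K\sum_{s=h}^K\mathbb E\|w_s-w_{s-h}\|\le\frac{6\Delta}{\lambda\eta}\,\nu\sqrt h\le\frac{\delta T}{192}\,\nu\sqrt h .
$$

*Proof.* Let $X=E_{g_{s+h}}(w_s)$ and $Y=E_{g_{s+h}}(w_{s-h})$. The comparison rule gives

$$
E_{g_{s+h}}(w_{s+h})\le\min(X,Y)=\tfrac12(X+Y)-\tfrac12|X-Y| .
$$

Given $\mathcal F_s$, the difference $X-Y$ is Gaussian with standard deviation $\lambda\nu\sqrt h\,\|w_s-w_{s-h}\|$. Its expected modulus is at least $\sqrt{2/\pi}$ times this number. By (5.1) and $\mathcal E_s\le\mathcal E_{s-h}$,

$$
\frac{\lambda\nu\sqrt h}{\sqrt{2\pi}}\,\mathbb E\|w_s-w_{s-h}\|\le\mathcal E_{s-h}-\mathcal E_{s+h}.
$$

By Lemma 5.2, the right-hand sides sum to at most $2h\Delta$. Now use $K\nu^2\ge\eta$ and the definition of $T$. ∎

**Lemma 5.5.** For $j=1$, we have $\mathbb P(\mathcal D_S<d\text{ and }w_{S-1}\text{ is not regular})\le\delta/3$.

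*Proof.* Write $u=w_{S-1}$. For $1\le l\le\ell$, put $b_l=P^{-13l}$ and $h_l=\lceil b_l^2/\nu^2\rceil$. Since $\nu\le\theta\le b_l$, we have $b_l^2\le\nu^2h_l\le2b_l^2$. We exclude three kinds of events.

First, $\mathbb P(S\le h_1)\le h_1/K\le2b_1^2/\eta\le1/P$. In particular, $h_l\le K$ for every $l$.

Second, Lemma 5.4 and Markov's inequality give, for each $l$,

$$
\mathbb P\big(S>h_l,\ \|u-w_{S-1-h_l}\|>Pb_l\big)\le\frac{\delta T}{96P}.
$$

Third, condition on $S=s>h_l$ and on $\mathcal F_{s-1-h_l}$. Then $g_s$ is Gaussian with covariance $(h_l+1)\nu^2I$. Lemma 3.1 applies with $w=w_{s-1-h_l}$, $g=g_s$ and $b=b_l$, and its conclusion fails with probability at most $P^{-3}$.

Since $\ell\le M$ and $P\ge2M^2T$, the excluded events have total probability at most

$$
\frac1P+\frac{\ell\delta T}{96P}+\frac\ell{P^3}\le\frac\delta3 .
$$

Suppose none of them occurs and $\mathcal D_S<d$. By (4.2), the first step of stage $S$ has $A$-norm at most $r$. Then (4.1) and (4.3) give

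$$
\|G(u)-g_S\|\le\sqrt\Lambda\,r/\lambda\le\theta\le P^{-5}b_l\qquad(1\le l\le\ell).
$$

Thus (3.1) holds at every level, and $m(u,P^{-5}b_l)\le\frac12m(u,P^8b_l)$. Since $P^{-5}b_l=P^8b_{l+1}$ for $l<\ell$ and $P^{-5}b_\ell=\theta$, we obtain $m(u,\theta)\le2^{-\ell}M<1$. Hence $u$ is regular. ∎

We can now prove the main result. For its deterministic part we use the following consequence of [2, Theorem 2.9]. Let $F$ be $C^1$ and semialgebraic, and suppose a bounded sequence satisfies

$$
F(x^k)-F(x^{k+1})\ge a\|x^{k+1}-x^k\|^2,\qquad \|\nabla F(x^{k+1})\|\le a'\|x^{k+1}-x^k\|
$$

for some $a,a'>0$. Then it has finite length and converges to a critical point of $F$.

**Theorem 5.6.** Let $j\ge1$, $\lambda,\beta,\epsilon>0$ and $\alpha\ge\alpha_0$, and let $\{z^k\}$ be generated by RWMM.

1. For every $f$ and every outcome of the random draws, the iterates are feasible, $\sum_k\|z^{k+1}-z^k\|<\infty$, and $z^k$ converges to a critical point $z^*=(u^*,n^*,q^*)$ of (2.1).
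2. Let $f\sim\mathcal N(f_0,\sigma^2I)$, where $f_0\in\mathbb R^M$ is arbitrary. With probability at least $1-\delta$ over $f$ and the draws, $z^*$ is a strict local minimizer of (2.1), $\nabla^2E_f(u^*)\succeq(\lambda/T)I$, and
$$
\|u^k-u^*\|\le\sum_{l\ge k}\|u^{l+1}-u^l\|\le\Big(1-\frac1T\Big)^{k-k_0}\qquad(k\ge k_0:=KT).
$$
The same estimate holds for $z^k$ up to a factor $C$.
3. We have $T\le CN^4\sigma^{-2}\delta^{-3}$ and
$$
k_0\le
\begin{cases}
CN^{18}\sigma^{-8}\delta^{-13},& j\ge2,\\[2pt]
\big(CN/(\sigma\delta)\big)^{C\log N},& j=1.
\end{cases}
$$

*Proof.* After finitely many steps, the data equal $f$. The function $E_f$ is coercive and semialgebraic, with Lipschitz gradient. By (4.1) and (4.2), the sequence $u^k$ is bounded and satisfies the two inequalities above from then on. Part 1 follows, because (2.2) is Lipschitz.

For part 2, call $(g_0,S,\xi)$ *successful* if the forward run from $g_0$ with increments $\xi$ satisfies

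$$
w_{S-1}\text{ is regular},\qquad \kappa(w_{S-1})>2\tau,\qquad \mathcal D_S<d. \tag{5.2}
$$

For every fixed $g_0$, Lemmas 5.3 and 5.5 bound the probability of failure by $2\delta/3$. Since $f$ is independent of $(S,\xi)$, the triple $(f,S,\xi)$ also fails with probability at most $2\delta/3$.

Algorithm 1 uses the triple $(f-W,S,\xi)$, where $W=\nu\sum_{s\le S}\xi_s$. Given $(S,\xi)$, the total variation distance between the Gaussian laws of $f-W$ and $f$ is at most $\|W\|/(\sqrt{2\pi}\sigma)$. The two failure probabilities therefore differ by at most

$$
\frac{\mathbb E\|W\|}{\sqrt{2\pi}\,\sigma}\le\frac{\sqrt{MK\nu^2}}{\sqrt{2\pi}\,\sigma}\le\frac{\delta}{2\sqrt\pi}<\frac\delta3 .
$$

So (5.2) holds for the actual run with probability at least $1-\delta$.

In that run $g_S=f$, and step 4 begins after $(S-1)T$ iterations. Apply Lemma 5.1(2) to step 4. The stated estimates follow from $ST\le k_0$, $A\succeq\lambda I$ and $r\le\sqrt\lambda$.

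Finally, the bound on $T$ follows from its definition. Since $\nu$ is a constant multiple of $\tau^2\theta$, (4.3) gives $k_0\le C\eta T^5\theta^{-2}$. Substituting the two values of $\theta$ proves part 3. ∎

**Remark 5.7.** The algorithm does not use $f_0$. It needs only a lower bound $\sigma$ on the noise level, since any further independent noise can be absorbed into $f_0$ by conditioning. The success conditions (5.2) can be checked during the run. For $j\ge2$, the proof of part 2 uses only parts 1 and 2 of Lemma 2.1, so it applies to any regularizer satisfying bounds of that form.

**Remark 5.8.** No algorithm can guarantee the curvature bound in part 2 for every image. Let $j\ge2$. The function $R=J\circ D$ is bounded and nonconstant, hence nonconvex, so

$$
\lambda_*=-\inf_u\lambda_{\min}(\nabla^2R(u))\in(0,\infty).
$$

Given $a>0$, take $\lambda=\lambda_*+a$, choose $u_0$ with $\lambda_{\min}(\nabla^2R(u_0))\le-\lambda_*+a$, and set $f=u_0+\nabla R(u_0)/\lambda$. Then $E_f$ is strongly convex and $u_0$ is its only critical point, yet $\lambda_{\min}(\nabla^2E_f(u_0))\le2a$. This tends to zero with $a$, whereas $\lambda/T$ stays bounded away from zero.

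## 6. Conclusions

We have shown that the constrained TSGV model admits an MM method that always converges with finite length. On noisy images it converges, with high probability, to a strict local minimizer at an explicit linear rate. All bounds are uniform over the clean image.

The estimates concern RWMM and the smoothed model with $\epsilon>0$. We do not claim them for MMAMM itself. The exponents are far too large to guide practical parameter choices, and we report no numerical experiments. A polynomial initial phase for the cone, the case $\epsilon=0$, and undersampled problems such as non-line-of-sight imaging remain to be treated.
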